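\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\opt}{opt}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\title{Sharp Space--Time Bounds for Sign Preservation on Wide Boards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sign-preservation-with-reuse game governs the error of sequential calibration. Dai and Fishelson bound its value on $n$ cells and $t$ rounds by $O(n^\alpha t^\beta)$, with $\alpha\approx0.008$ and $\beta\approx0.957$. We determine how far such bounds can be improved as $\beta\to1$: the optimal space exponent is
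\[
\frac{1-\beta}{\ln 2}\,2^{-1/(1-\beta)},
\]
with a relative error that is exponentially small in $1/(1-\beta)$. The best previous estimates, due to Zou, left a gap of about $(1-\beta)^{-3}$. We also show that the pointer can preserve a fraction $2^{1-k}$ of the signs for $(1+o(1))(\log_2n)^k/k!$ rounds and no longer, uniformly for $k$ up to a small power of $\log n$. This gives the value of the game within a factor $2+o(1)$ for all $t\le\exp((\log n)^c)$, where $c>0$ is an absolute constant.
\end{abstract}

\section{Introduction}

A sequential forecaster is calibrated if the outcomes that follow each of its forecasts average to about that forecast. To stay calibrated, it can choose the direction of its current error so that later rounds are likely to cancel it. Qiao and Valiant \cite{qv} isolated this choice in a game on a row of cells. A \emph{pointer} selects cells, and a \emph{labeler} marks each one with a plus or a minus. A plus can be erased when the pointer moves to its left, and a minus when the pointer moves to its right. Dagan et al.\ \cite{dagan} allowed emptied cells to be selected again, and used the resulting game to beat the $T^{2/3}$ calibration rate. We write $\opt(n,t)$ for the number of signs that the pointer can preserve with $n$ cells and $t$ rounds.

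Dai and Fishelson \cite{df} obtained an explicit calibration exponent from the bound
\begin{equation}\label{eq:product}
\opt(n,t)=O(n^\alpha t^\beta)\qquad\text{for all }n,t\ge1,
\end{equation}
with $\alpha=0.0082540892$ and $\beta=0.9574603467$. Their space exponent is remarkably small. It cannot be zero, because binary search preserves every sign on a wide enough board. This leads us to ask exactly how much space a given saving in time must cost. For $\beta\in(0,1)$, let $\alpha^*(\beta)$ be the infimum of the $\alpha$ for which \eqref{eq:product} holds.

\subsection{Our contributions}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $c>0$ such that, as $q=1/(1-\beta)\to\infty$,
\[
\alpha^*(\beta)=\bigl(1+O(2^{-cq})\bigr)\,\frac{2^{-q}}{q\ln2}.
\]
\end{theorem}

The analysis is accurate enough to give the value of the game itself. Throughout, $L:=\log_2n$ and $t_k:=L^k/k!$.

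\begin{theorem}\label{thm:value}
There are absolute constants $c,C>0$ such that the following hold as $n\to\infty$, uniformly over integers $1\le k\le L^c$.
\begin{enumerate}
\item The largest $t$ with $\opt(n,t)\ge2^{1-k}t$ is $(1+o(1))t_k$.
\item If $t_{k-1}\le t\le t_k$, then
\[
(1-o(1))\,2^{1-k}t\le\opt(n,t)\le(2+o(1))\,2^{1-k}t.
\]
If also $t/(k^Ct_{k-1})\to\infty$, then $\opt(n,t)=(1+o(1))2^{1-k}t$.
\item If $k\to\infty$ and $t\le k^\theta t_k$ for a fixed $\theta\in(0,1)$, then $\opt(n,t)\ge(2^{-\theta}-o(1))2^{1-k}t$. In particular, item~2 is false for every $C<1$.
\end{enumerate}
\end{theorem}

The limit $b(a):=\lim_n\log_n\opt(n,\lfloor n^a\rfloor)$ exists for every $a\ge0$ \cite[Theorem~1]{zou}. Let $h$ denote binary entropy in bits, restricted to $[0,1/2]$.

\begin{corollary}\label{cor:curve}
As $a\to0$, we have $b(a)=a-h^{-1}(a)+O(a^{1+c})$ for an absolute constant $c>0$.
\end{corollary}

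\paragraph{Related work and approach.}
Chen \cite{chen}, Zou \cite{zou} and Noarov \cite{noarov} improved the calibration exponent of \cite{df}. The last two proved that the game determines the optimal exponent, which Noarov places in $(0.58008,0.60791)$. Our results concern wider boards and do not narrow that interval.

The closest result is Zou's Theorem~4. For each \emph{fixed} $k$, it gives $\opt(n,t)/t\to2^{1-k}$ when $L^{k-1}=o(t)$ and $t=o(L^k)$. It also shows that
\[
b(a)=a-\frac{a\ln2}{\ln(1/a)}+\omega(a)\,\frac{a\ln2\cdot\ln\ln(1/a)}{\ln^2(1/a)},
\qquad1-o(1)\le\omega(a)\le4+o(1).
\]
This range for $\omega$ corresponds to a factor $q^{3+o(1)}$ in $\alpha^*$. Corollary~\ref{cor:curve} shows that $\omega(a)\to1$ and determines the expansion to every order in $1/\ln(1/a)$. Theorem~\ref{thm:value} locates the ends of Zou's plateaus, continues them to growing $k$, and shows that passing from one to the next takes a factor $k^{\Theta(1)}$ in time. Related sign rules, built from multiplicative weights at several time scales, appear in \cite{tarski}.

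Like Zou and Noarov, we pass by minimax to a random sequence of requests and study the geometric mean of the two survival probabilities. We give the two signs separate laws, as Chen does for his typed pointers. The betting argument in Lemma~\ref{lem:search} adapts the classical analysis of noisy binary search \cite{bz}.

\paragraph{A sharp bound for the labeler.}
The lower bound in Theorem~\ref{thm:main} comes from the nested binary search of Dagan et al. Our main work is to prove that no pointer does appreciably better. We decompose an arbitrary pointer into nested searches and lose only a factor $1+2^{-\Omega(q)}$ at each level of nesting. The resulting labeler comes from minimax and is not claimed to be efficient.

\paragraph{A pointer that backtracks.}
Item~3 of Theorem~\ref{thm:value} uses a new pointer, which occasionally reverses a step of the search. It gives up one group of signs and recovers about $\log_2k$ bits of space.

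\paragraph{Explicit parameters.}
We have not optimized $c$, and our value is very small. A simpler part of the argument is effective for every $\beta\ge3/4$. At the time exponent of Dai and Fishelson it gives
\[
5\cdot10^{-9}<\alpha^*(0.9574603467)<8\cdot10^{-5}.
\]

\section{Preliminaries}

\subsection{Sign-preservation-with-reuse game}

The board consists of cells $1,\dots,n$, all initially empty. In each of at most $t$ rounds, the pointer either stops or requests an empty cell. The labeler may then erase minuses to the left of that cell and pluses to its right, and must write a sign in it. The pointer's payoff is the final number of signs, and $\opt(n,t)$ is the value of this game. It is nondecreasing in both arguments.

\subsection{Request trees}

A \emph{request tree} on $n$ cells is a finite rooted forest in which each node requests a cell, together with two finite measures $\mu^+,\mu^-$ on the nodes. A node represents the play that follows the path from its root and stops there. Write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$, and $[u,v]$ for the path between them. Set
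\[
P^\pm(v):=\mu^\pm\{z:z\succeq v\},\qquad H:=\sqrt{P^+P^-},\qquad\Lambda:=P^+/P^-.
\]
We call $H(v)$ the \emph{mass} of $v$, and put $H(U):=\sum_{v\in U}H(v)$. Nodes of zero mass are omitted from all sums weighted by $H$.

For $m\mid n$, divide the board into consecutive \emph{$m$-blocks} of $m$ cells. Let $J_m(v)$ be the block containing the request of $v$. A path from $v$ \emph{exits} $J_m(v)$ on the side of its first request outside that block, if there is one. Define
\begin{align*}
f_m(v)&:=\mu^+\{z\succeq v:[v,z]\text{ has no request left of }J_m(v)\}/P^+(v),\\
\bar f_m(v)&:=\mu^+\{z\succeq v:[v,z]\text{ does not exit }J_m(v)\text{ on the left}\}/P^+(v).
\end{align*}
Define $g_m,\bar g_m$ in the same way with $\mu^-$, $P^-$ and the right side. Then $f_m\le\bar f_m$ and $g_m\le\bar g_m$. Put $x_m:=\sqrt{f_mg_m}$ and $x:=x_1$. A request tree is \emph{ordinary} if $\mu^+=\mu^-$ is a probability measure and no node repeats the request of its parent.

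The next lemma is a form of the duality in \cite[Section~3.1]{zou}.

\begin{lemma}\label{lem:minimax}
For all $n,t\ge1$, some ordinary tree on $n$ cells satisfies $\sum_vH(v)\le t$ and, for all $q\ge1$,
\[
\opt(n,t)\le2\sum_vH(v)x(v)\le2t^{1-1/q}\Bigl(\sum_vH(v)x(v)^q\Bigr)^{1/q}.
\]
\end{lemma}

\begin{proof}
Take as nodes the nonempty words of at most $t$ cells with no two consecutive letters equal, ordered by prefix. Each node requests its last letter. Given a function $\phi$ from nodes to $[0,1]$, charge a word $z$ as follows. Each $v\preceq z$ costs $\phi(v)$ if no later request in $z$ is to its left, and a further $1-\phi(v)$ if none is to its right. By minimax, there are a function $\phi$ and a law $\mu=\mu^\pm$ such that every word costs at most $\sum_vH\min\{f_1,g_1\}\le\sum_vHx$. The sum $\sum_vH$ is the expected length under $\mu$.

Let the labeler erase every sign it can, and write a plus exactly when $\phi(v)\ge1/2$. Each surviving sign contributes at least $1/2$ to the cost of the play. This proves the first inequality, and the second is H\"older's.
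\end{proof}

\section{Overview of Theorem~\ref{thm:main}}

Section~\ref{sec:labeler} bounds the moment $\sum Hx^q$. Section~\ref{sec:pointer} gives the pointers, and Section~\ref{sec:final} combines the two.

\subsection{Overview of Section~\ref{sec:labeler}}

A binary search nested $j$ times makes about $L^j/j!$ requests, each with $x=2^{-j}$. We therefore aim for a moment of about $\sum_j(2^{-q}L)^j/j!=\exp(2^{-q}L)$.

For each request, we find the largest scale $m$ at which $\bar f_m+\bar g_m$ is at most about $1$. At that scale $x_m$ is at most about $1/2$, so the stay in the current block is a smaller game discounted by $2^{-q}$. Counting these stays roughly already gives $\alpha^*=O(q2^{-q})$.

For the sharp constant, only stays with $x_m$ close to $1/2$ matter. Such a stay ends with a nearly fair choice of direction, which is rarely contradicted later. It therefore reveals nearly one bit about where the play ends. So there is about one such stay for each halving of the board.

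\subsection{Overview of Section~\ref{sec:pointer}}

Nested search attains this count. To exceed it, the pointer watches for one step to the right followed by $j$ steps to the left. It can then cross into the unused left subtree, losing the pluses of just one stay and gaining $j$ more stays. Doing this rarely at each of $k$ levels multiplies the number of rounds by a power of $k$, while the preserved fraction falls by a constant factor.

\section{A sharp moment bound for the labeler}\label{sec:labeler}

The goal of this section is the following estimate.

\begin{theorem}\label{thm:moment}
There are absolute constants $c_0,q_0>0$ and numbers $B_q=1+O(q^{-1/4})$ with the following property. Let $q\ge q_0$, $\varepsilon:=2^{-c_0q}$ and $\Gamma:=(1+\varepsilon)(2^{-q}L+1)$. For every ordinary tree on $n$ cells and every integer $k\ge1$,
\[
\sum_{v:\ x(v)>((1+\varepsilon)/2)^k}H(v)x(v)^q\le B_q\sum_{j<k}\frac{\Gamma^j}{j!}.
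\]
\end{theorem}

We will deduce it from a recursion for general request trees, Lemma~\ref{lem:recursion}.

\subsection{Description of the decomposition}

\paragraph{Notation.}
Sets denoted by $S$, $T$ or $U$ consist of nodes of positive mass. For a nonnegative function $W$ on $S$, let
\[
\|W\|_S:=\max\Bigl\{\sum_{v\in A}H(v)W(v):A\subseteq S\text{ is an antichain}\Bigr\},\qquad\|S\|:=\|1\|_S.
\]
By Cauchy--Schwarz, every antichain $A$ of descendants of $u$ satisfies
\begin{equation}\label{eq:cs}
H(A)\le\Bigl(\sum_AP^+\Bigr)^{1/2}\Bigl(\sum_AP^-\Bigr)^{1/2}\le H(u).
\end{equation}
Hence $\|S\|$ is the mass of the minimal nodes of $S$. The \emph{successors} of $u$ in $U$ are the minimal nodes of $\{v\in U:v\succ u\}$. Every nonminimal node of $U$ is a successor of exactly one node. Thus, if the successors of each $u\in U$ have total mass at most $(1-\gamma)H(u)$, then
\begin{equation}\label{eq:geometric}
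H(U)\le\|U\|/\gamma.
\end{equation}
A function $w$ on $T$ is \emph{superharmonic} if $\sum_AHw\le H(u)w(u)$ for every $u\in T$ and every antichain $A\subseteq T$ of descendants of $u$.

\paragraph{Visits.}
Delete each edge whose ends request different $m$-blocks. We call the remaining components \emph{$m$-visits}. A set is \emph{$m$-separated} if it meets every $m$-visit in an antichain.

We make an $m$-visit $\cV$ into a request tree on $m$ cells, called its \emph{restriction}. For $y\in\cV$, let $\tilde\mu^+(y)$ be the $\mu^+$-measure of the nodes $z\succeq y$ for which $[y,z]$ meets $\cV$ only in $y$ and has no request left of the block. Define $\tilde\mu^-$ symmetrically. Classifying the nodes $z$ counted by $f_m(v)$ according to the last node of $[v,z]$ in $\cV$ gives $\tilde P^+=f_mP^+$. For $m'\mid m$, the same classification gives $\tilde f_{m'}\tilde P^+\ge f_{m'}P^+$. Therefore, wherever $x_m>0$ and for all $q\ge1$,
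\begin{equation}\label{eq:restrict}
\tilde H=x_mH,\qquad\tilde\Lambda=\frac{f_m}{g_m}\Lambda,\qquad
\tilde x_{m'}\ge\frac{x_{m'}}{x_m},\qquad
Hx_{m'}^q\le x_m^{q-1}\tilde H\tilde x_{m'}^q.
\end{equation}

\paragraph{Light and heavy nodes.}
Given $\eta\in(0,1)$, put $\rho:=(1+\eta)/2$. A node is \emph{$m$-light} if $\bar f_m+\bar g_m\le2\rho$, and \emph{$m$-heavy} otherwise. Light nodes have $x_m\le\rho$, and every node is $n$-heavy. When $n=K^D$, we partition a set $S$ as
\begin{equation}\label{eq:partition}
S=S_*\cup S_0\cup\dots\cup S_{D-1}.
\end{equation}
A node belongs to $S_i$ if $i$ is the largest index for which it is $K^i$-light, and to $S_*$ if there is no such index. The nodes of $S_i$ are $K^{i+1}$-heavy, and those of $S_*$ are $1$-heavy.

\subsection{Parameters and the recursion lemma}

\begin{definition}
Let $G_q(n,\xi)$ be the least constant such that
\[
\sum_SHx^q\le G_q(n,\xi)\,\|S\|
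\]
for all request trees on $n$ cells and all $1$-separated sets $S\subseteq\{x>\xi\}$. For $W:S\to(0,\infty)$, call $(S,W)$ \emph{steady} if $\max_S\Lambda\le9\min_S\Lambda$ and $\max_SW\le2\min_SW$. Let $V_q(n,\xi)$ be the least constant such that
\[
\sum_SHx^qW\le V_q(n,\xi)\,\|W\|_S
\]
whenever $S$ is as above and $(S,W)$ is steady.
\end{definition}

Both constants are nonincreasing in $\xi$ and vanish at $\xi=1$. For the sharp bound we take $q$ sufficiently large and set
\begin{equation}\label{eq:parameters}
\eta:=2^{-q/10^6},\qquad\ell:=\lceil\eta^{-3}\rceil,\qquad K:=2^\ell.
\end{equation}

\begin{lemma}\label{lem:recursion}
With the parameters \eqref{eq:parameters}, for all integers $D\ge0$ and $k\ge1$,
\[
V_q(K^D,\rho^k)\le B_q+(1+\sqrt\eta)\,2^{-q}\ell\sum_{i<D}V_q(K^i,\rho^{k-1}),
\qquad B_q=1+O(q^{-1/4}).
\]
\end{lemma}

\paragraph{Proof overview of Lemma~\ref{lem:recursion}.}
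\begin{itemize}
\item Lemmas~\ref{lem:exit}--\ref{lem:crude} give a rough bound on $G_q$. It disposes of the nodes of $S_i$ at which $x_{K^i}$ is noticeably below $1/2$.
\item The discount applied to an inner game changes during the visit. Bounding it by its largest value would lose too much. The weight $W$ lets us evaluate it on an antichain instead, that is, at a single stopping time.
\item Lemma~\ref{lem:anchor} keeps the inner games steady at the price of a bounded number of restarts. Lemma~\ref{lem:search} then counts the stopping times, one for each of the $\ell$ bits between consecutive scales.
\end{itemize}

\subsection{Lemmas in the proof of Lemma~\ref{lem:recursion}}

For a fixed scale $m$, write
\[
\pi_{\mathrm R}:=\sqrt{\bar f_m(1-\bar g_m)},\qquad\pi_{\mathrm L}:=\sqrt{(1-\bar f_m)\bar g_m}.
\]

\begin{lemma}\label{lem:exit}
Let $U$ be $m$-separated and $u\in U$. The successors $v$ for which $[u,v]$ exits $J_m(u)$ on side $d$ have total mass at most $\pi_d(u)H(u)$, and
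\begin{equation}\label{eq:exit}
\pi_{\mathrm L}+\pi_{\mathrm R}\le\sqrt{1-(\bar f_m+\bar g_m-1)^2}.
\end{equation}
Consequently, for any $\eta\in(0,1)$ and any set $S$ of $m$-heavy nodes,
\begin{equation}\label{eq:heavy}
\sum_{m\text{-visits }\cV}\|S\cap\cV\|\le2\eta^{-2}\|S\|.
\end{equation}
\end{lemma}

\begin{proof}
By separation, the path to each successor exits $J_m(u)$. The successors reached by a right exit have total $P^+$ at most $\bar f_m(u)P^+(u)$ and total $P^-$ at most $(1-\bar g_m(u))P^-(u)$. Now use \eqref{eq:cs}, and argue symmetrically on the left. Cauchy--Schwarz gives $(\pi_{\mathrm L}+\pi_{\mathrm R})^2\le(\bar f_m+\bar g_m)(2-\bar f_m-\bar g_m)$, which is \eqref{eq:exit}.

For \eqref{eq:heavy}, let $U$ consist of the minimal nodes of all the sets $S\cap\cV$. It is $m$-separated, and $H(U)$ is the left side of \eqref{eq:heavy}. Since $\sqrt{1-\eta^2}\le1-\eta^2/2$, we can apply \eqref{eq:geometric} with $\gamma=\eta^2/2$.
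\end{proof}

\begin{lemma}\label{lem:layers}
Let $S\subseteq\{x>\xi\}$ be $1$-separated, with $x_m\le y_0$ on $S$, and let $0<r<q-1$. Suppose that for every $y>0$, every $m$-separated set $U\subseteq S\cap\{x_m\ge y\}$ has $H(U)\le My^{-r}$. Then
\[
\sum_SHx^q\le\frac{q-1}{q-1-r}\,M\,y_0^{q-r}\,G_q(m,\xi/y_0).
\]
\end{lemma}

\begin{proof}
Let $S_{\cV,y}:=S\cap\cV\cap\{x_m\ge y\}$. Applying the hypothesis to the minimal nodes of these sets gives $\sum_{\cV}\|S_{\cV,y}\|\le My^{-r}$. On $S$ we have $\tilde H\le y_0H$ and $\tilde x>\xi/y_0$. Hence \eqref{eq:restrict} gives
\begin{align*}
\sum_SHx^q&\le\int_0^{y_0}(q-1)y^{q-2}\sum_{\cV}\sum_{S_{\cV,y}}\tilde H\tilde x^q\,dy\\
&\le y_0\,G_q(m,\xi/y_0)\int_0^{y_0}(q-1)y^{q-2}My^{-r}\,dy.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:crude}
For all $q\ge4$ and $D\ge0$,
\[
G_q(2^D,0)\le\frac{q^2}2(1+\kappa_q)^D,\qquad
\kappa_q:=\frac{q-1}{q-3}\,q^2\Bigl(\frac12+\frac1q\Bigr)^{q-2}\le89q^22^{-q}.
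\]
\end{lemma}

\begin{proof}
In this proof only, use \eqref{eq:partition} with $K=2$ and $\eta=2/q$. By \eqref{eq:heavy}, $H(S_*)\le(q^2/2)\|S\|$.

Let $m=2^i$, and let $U\subseteq S_i\cap\{x_m\ge y\}$ be $m$-separated. Then $\bar f_m,\bar g_m\ge y^2$ on $U$. Within a $2m$-visit $\cW$, a path can exit a given $m$-block on only one side. So the successors of $u$ in $U\cap\cW$ have mass at most $\sqrt{1-y^2}\,H(u)$, and \eqref{eq:geometric} gives $H(U\cap\cW)\le2y^{-2}\|U\cap\cW\|$. Summing with \eqref{eq:heavy} at scale $2m$ gives $H(U)\le q^2y^{-2}\|S\|$.

Lemma~\ref{lem:layers}, with $r=2$ and $y_0=\rho$, now yields
$G_q(2^D,0)\le q^2/2+\kappa_q\sum_{i<D}G_q(2^i,0)$.
The claim follows by induction on $D$. The bound on $\kappa_q$ uses $12e^2<89$.
\end{proof}

The next lemma shows that $\Lambda$ and a bounded superharmonic function rarely change by much.

\begin{lemma}\label{lem:anchor}
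Let $w:T\to[1/2,1]$ be superharmonic. There is a set of \emph{anchors} in $T$, containing the minimal nodes and of total mass at most $200\|T\|$, with the following property. If $v\in T$ and $u$ is the last anchor with $u\preceq v$, then
\begin{equation}\label{eq:anchor}
1/2\le\Lambda(v)/\Lambda(u)\le2\qquad\text{and}\qquad|w(v)-w(u)|\le1/10.
\end{equation}
In particular, $G_q(n,\xi)\le200V_q(n,\xi)$.
\end{lemma}

\begin{proof}
Proceed from the minimal nodes, making $v$ an anchor whenever \eqref{eq:anchor} fails for the preceding anchor $u$. Fix an anchor $u$, and let $v$ range over its successors among the anchors. Put $p_v^\pm:=P^\pm(v)/P^\pm(u)$, $p_v:=H(v)/H(u)$, and
\[
p_0:=1-\sum_vp_v,\qquad\Delta:=\sum_vp_v\,(w(v)-w(u))^2.
\]
We have $p_0\ge\sum_v\bigl((p_v^++p_v^-)/2-p_v\bigr)$. Each summand is nonnegative, and is at least $0.06p_v$ if $v$ fails the first condition in \eqref{eq:anchor}. The nodes failing the second condition have total $p_v$ at most $100\Delta$. Thus $1\le18p_0+100\Delta$.

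Let $\phi(s):=1+2s-s^2$, which increases from $1$ to $2$ on $[0,1]$. Expand $\phi$ at $w(u)$ and use $\sum_vp_vw(v)\le w(u)$ to get
\[
\phi(w(u))-\sum_vp_v\phi(w(v))\ge p_0(1+w(u)^2)+\Delta\ge1/100.
\]
Multiply by $H(u)$ and sum over the anchors. The left side telescopes to at most $2\|T\|$, which proves the mass bound.

For the last claim, take $w\equiv1$. The nodes with a common last anchor $u$, given weight $1$, form a steady pair of norm $H(u)$.
\end{proof}

From now on we use the parameters \eqref{eq:parameters}. Fix $m$ with $Km\mid n$. For an $m$-light node, define
\[
\delta:=1-x_m/\rho,\qquad\psi:=\max\{(1-\delta)^{q-1},\,3/4\}.
\]
Call the node \emph{critical} if it is also $Km$-heavy and $\delta\le10^{-4}$. At a critical node,
\[
2\rho(1-\delta)=2\sqrt{f_mg_m}\le f_m+g_m\le\bar f_m+\bar g_m\le2\rho,
\]
and hence $(\bar f_m-\bar g_m)^2\le8\rho^2\delta$. Since $\eta\le0.01$ for large $q$, it follows that
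\begin{equation}\label{eq:critical}
f_m,g_m,\bar f_m,\bar g_m\in[0.4,0.6],\qquad\bar f_m-f_m\le2\delta,\qquad\bar g_m-g_m\le2\delta.
\end{equation}
In particular $\pi_{\mathrm L},\pi_{\mathrm R}\ge0.4$. Moreover,
\begin{equation}\label{eq:sigma}
\sigma:=\pi_{\mathrm L}^2+\pi_{\mathrm R}^2=\bar f_m+\bar g_m-2\bar f_m\bar g_m
\le2\rho-2\rho^2(1-2\delta)\le(1+3\delta)/2.
\end{equation}

\begin{lemma}\label{lem:search}
Let $U$ be an $m$-separated set of critical nodes with $\max_U\Lambda\le9\min_U\Lambda$, and let $w:U\to[1/2,1]$ be superharmonic. Then
\[
(1-3\eta)\sum_UHw\psi\le(\ell+36\eta^{-2})\,\|w\|_U.
\]
\end{lemma}

\begin{proof}
Consider the random walk on $U$ that moves from $u$ to a successor $v$ with probability $H(v)w(v)/(H(u)w(u))$, and otherwise halts. The same formula gives the probability of visiting any descendant $v\in U$ from $u$. This probability is at most $2H(v)/H(u)$.

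An \emph{entry} is a minimal node of $U\cap\cW$ for some $Km$-visit $\cW$. Start the walk at an entry $u_0$, and let $u_0,\dots,u_N$ be its positions in $\cW$. The \emph{targets} are $-\infty$, $+\infty$, and the $K$ $m$-blocks inside the block of $\cW$. If the walk halts at $u_N$, let $Z:=J_m(u_N)$. Otherwise, let $Z$ be $-\infty$ or $+\infty$ according to whether $[u_N,u_{N+1}]$ exits the block of $\cW$ on the left or the right.

For $j<N$, let $d_j$ be the side on which $[u_j,u_{j+1}]$ exits $J_m(u_j)$. Step $j$ \emph{agrees} with a target that lies strictly on side $d_j$ of $J_m(u_j)$. It is \emph{wrong} if it does not agree with $Z$.

\paragraph{Wrong steps are rare.}
Condition on $u_j=u$ and let $J:=J_m(u)$. Suppose that $j<N$, that $d_j=\mathrm R$, and that step $j$ is wrong. Then the walk later visits a node $v\in U$ such that $[u,v]$ exits $J$ on the right and either has a request left of $J$ or ends in $J$. Indeed, $u_N$ or $u_{N+1}$ is such a node. Let $A$ be the set of minimal such nodes.

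Consider the plays $z$ for which $[u,z]$ exits $J$ on the right and later has a request left of $J$. Their $\mu^+$-measure is $(\bar f_m(u)-f_m(u))P^+(u)\le2\delta(u)P^+(u)$. Those that extend a given $v\in A$ have measure at least $0.4P^+(v)$. This is clear if $[u,v]$ already goes left of $J$, and otherwise it follows from $1-\bar f_m(v)\ge0.4$. Therefore $\sum_AP^+\le5\delta(u)P^+(u)$.

Since $H=P^+/\sqrt\Lambda$, we get $H(A)\le15\delta(u)H(u)$. The walk thus visits $A$ with probability at most $30\delta(u)$. Adding the symmetric case gives
\begin{equation}\label{eq:wrong}
\Pr[\,j<N\text{ and step }j\text{ is wrong}\mid u_j=u\,]\le60\delta(u).
\end{equation}

\paragraph{Betting on the target.}
Put $\nu:=\delta+\eta$. On the descendants of $u_0$ in $U\cap\cW$, define a function $M_z$ for each target $z$, and one further function $M'$. All of them equal $1$ at $u_0$. On a step from $u$ with exit side $d$,
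\begin{itemize}
\item $M_z$ is multiplied by $(1-\nu(u))/\pi_d(u)$ if the step agrees with $z$, and by $\nu(u)$ otherwise;
\item $M'$ is multiplied by $\pi_d(u)/\sigma(u)$.
\end{itemize}
By Lemma~\ref{lem:exit}, these functions satisfy the superharmonic inequality on the successors of each node. By induction they are superharmonic. So is the average $\bar M$ of the $M_z$ that gives weight $1/(2K)$ to each block and $1/4$ to each of $\pm\infty$.

For $M\in\{\bar M,M'\}$, the minimal nodes with $M\ge y$ have mass at most $H(u_0)/y$. Hence $\Pr[M(u_N)\ge y]\le2/y$, and
$\mathbb E\log_2M(u_N)\le\int_0^\infty\min\{1,2^{1-s}\}\,ds<3$.
Let $E$ be the event that the walk halts in $\cW$. Since $\log_2M_Z\le\log_2\bar M+\ell\mathbf 1_E+2$, we obtain
\begin{equation}\label{eq:wealth}
\mathbb E\log_2\bigl(M_Z(u_N)M'(u_N)\bigr)\le\ell\Pr[E]+8.
\end{equation}

A step that agrees with $Z$ multiplies $M_ZM'$ by $(1-\nu)/\sigma$. By \eqref{eq:sigma}, the binary logarithm of this factor is at least $1-2\eta-7\delta$. A wrong step multiplies the product by at least $0.4\nu/\sigma$, which loses at most $\log_2(3/\nu)$ more. Substitute this and \eqref{eq:wrong} into \eqref{eq:wealth}. Including the term $j=N$ costs at most $1$, so
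\begin{equation}\label{eq:count}
\mathbb E\sum_{j=0}^N\bigl(1-2\eta-\chi(u_j)\bigr)\le\ell\Pr[E]+9,
\qquad\chi:=70\delta\log_2\frac3{\delta+\eta}.
\end{equation}

We have $\chi\le1/4$ because $\delta\le10^{-4}$. For large $q$, we also have $\chi\le70\delta\log_2(3/\eta)\le(q-1)\delta/2$. As $e^{-s}\le\max\{1-s/2,3/4\}$ for all $s\ge0$, these two bounds give $1-\chi\ge\psi$. Each summand in \eqref{eq:count} is therefore at least $(1-3\eta)\psi(u_j)$.

\paragraph{Summing over entries.}
Multiply \eqref{eq:count} by $H(u_0)w(u_0)$ and sum over all entries. Each node of $U$ descends from exactly one entry of its own $Km$-visit, so the left side is at least $(1-3\eta)\sum_UHw\psi$. On the right,
\[
\sum_{u_0}H(u_0)w(u_0)\Pr\nolimits_{u_0}[E]
=\sum_{u\in U}\Bigl(H(u)w(u)-\sum_{v\text{ successor of }u}H(v)w(v)\Bigr)\le\|w\|_U
\]
by telescoping. Finally, \eqref{eq:heavy} at scale $Km$ bounds the total mass of the entries by $2\eta^{-2}\|U\|\le4\eta^{-2}\|w\|_U$.
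\end{proof}

\subsection{Completing the induction}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
Let $S\subseteq\{x>\rho^k\}$ be $1$-separated and let $(S,W)$ be steady. Rescale $W$ so that $1/2\le W\le1$. Then $\|S\|\le2\|W\|_S$. We use the partition \eqref{eq:partition}. When treating $S_i$, write $m:=K^i$ and $V:=V_q(m,\rho^{k-1})$.

\paragraph{Case 1: the nodes of $S_*$.}
By \eqref{eq:heavy}, those with $x\le2/3$ contribute at most $(2/3)^q2\eta^{-2}\|S\|$ to $\sum_SHx^qW$. Those with $2/3<x\le1-q^{-1/2}$ are $1$-heavy even with parameter $1/3$ in place of $\eta$, so they contribute at most $18e^{-\sqrt q}\|S\|$.

Among the remaining nodes, \eqref{eq:exit} bounds the mass of the successors of $u$ by $2q^{-1/4}H(u)$. By \eqref{eq:geometric}, the nonminimal ones have total mass $O(q^{-1/4})\|S\|$. The minimal ones contribute at most $\|W\|_S$. The total for $S_*$ is $(1+O(q^{-1/4}))\|W\|_S$.

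\paragraph{Case 2: the noncritical nodes of $S_i$.}
These have $x_m\le y_0:=(1-10^{-4})\rho$. Put $r:=q/10^5$. Since $r^22^{-r}\ell\to0$, Lemma~\ref{lem:crude} gives $G_r(K,0)=O(q^2)$.

Let $U\subseteq S_i\cap\{x_m\ge y\}$ be $m$-separated. Restrict to a $Km$-visit $\cW$ and regard each $m$-block as one cell. This gives a request tree on $K$ cells in which $U\cap\cW$ is $1$-separated. By \eqref{eq:restrict} and $\tilde H\le H$,
\[
y^rH(U\cap\cW)\le\sum_{U\cap\cW}\tilde H\tilde x_m^r\le G_r(K,0)\,\|U\cap\cW\|.
\]
Summing with \eqref{eq:heavy} gives $H(U)=O(q^2\eta^{-2})y^{-r}\|S\|$. By Lemmas~\ref{lem:layers} and~\ref{lem:anchor}, and since $y_0\ge1/3$, the noncritical nodes contribute at most
\[
O\bigl(q^2\eta^{-2}3^re^{-q/10^4}\bigr)\,\rho^qV\|W\|_S\le\rho^qV\|W\|_S
\]
for large $q$.

\paragraph{Case 3: the critical nodes of $S_i$.}
Let $T$ be the set of these nodes. Define the Snell envelope of $W$ on $T$ by
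\[
w(v):=\|W\|_{\{z\in T:\,z\succeq v\}}/H(v).
\]
Then $W\le w\le1$. Antichains chosen below incomparable nodes combine into one antichain, so $w$ is superharmonic and $\|w\|_T\le\|W\|_S$.

Choose anchors by Lemma~\ref{lem:anchor}. Divide $T$ into \emph{pieces}, each consisting of the nodes that have the same last anchor and lie in the same $m$-visit. Fix a piece $\Pi$ and restrict to its visit. By \eqref{eq:restrict}, \eqref{eq:anchor} and \eqref{eq:critical}, the ratio $\tilde\Lambda$ stays within a factor $3$ of the anchor's $\Lambda$ on $\Pi$. The weight $w\psi$ varies on $\Pi$ by a factor of at most $\frac75\cdot\frac43<2$. So $(\Pi,w\psi)$ is steady in the restriction. Also $\tilde x>\rho^{k-1}$ and $x_m^{q-1}\le\rho^{q-1}\psi$ on $\Pi$. Hence some antichain $A_\Pi\subseteq\Pi$ satisfies
\[
\sum_\Pi Hx^qW\le\rho^{q-1}\sum_\Pi\tilde H\tilde x^qw\psi
\le\rho^{q-1}V\sum_{A_\Pi}\tilde Hw\psi\le\rho^qV\sum_{A_\Pi}Hw\psi.
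\]

If $\Pi$ contains its anchor $u$, we use $H(A_\Pi)\le H(u)$. These antichains have total mass at most $200\|T\|\le400\|W\|_S$.

Let $U$ be the union of the other $A_\Pi$. We claim that $U$ is $m$-separated. If $v\prec v'$ in $U$ were in the same $m$-visit, they would lie in different pieces. The last anchor of $v'$ would then lie on $[v,v']$, and hence in the piece of $v'$, which we excluded. Lemma~\ref{lem:search} therefore applies to $U$.

Combining Cases~2 and~3 and using $\ell\ge\eta^{-3}$, we find that $S_i$ contributes at most
\[
\rho^q\Bigl(401+\frac{\ell+36\eta^{-2}}{1-3\eta}\Bigr)V\|W\|_S
=(1+O(q\eta))\,2^{-q}\ell\,V\|W\|_S.
\]
For large $q$ the error $O(q\eta)$ is below $\sqrt\eta$. Summing over $i$ and adding Case~1 proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Take $c_0:=1/(2\cdot10^6)$, so that $\varepsilon=\sqrt\eta\ge\eta$. Put $\kappa:=(1+\varepsilon)2^{-q}\ell$. Since $V_q(\cdot,1)=0$ and $\sum_{i<D}\binom ij=\binom D{j+1}$, Lemma~\ref{lem:recursion} and induction on $k$ give
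\[
V_q(K^D,\rho^k)\le B_q\sum_{j<k}\binom Dj\kappa^j.
\]
Enlarge the board to $K^D$ cells with $D=\lceil L/\ell\rceil$. Then $D\kappa\le\Gamma$, because $\ell\le2^q$. In an ordinary tree $\Lambda\equiv1$, and every set $S$ is $1$-separated with $\|S\|\le1$. Apply the displayed bound to $S=\{x>\rho^k\}$ and $W\equiv1$.
\end{proof}

\section{Strategies for the pointer}\label{sec:pointer}

\subsection{Nested search}

We use the boards of Dagan et al.\ \cite{dagan}. Let $\mathcal B(0,d)$ be a single cell, and let $\mathcal B(k,0)$ be empty for $k\ge1$. For $k,d\ge1$, the board $\mathcal B(k,d)$ is a copy of $\mathcal B(k-1,d-1)$ placed between two copies of $\mathcal B(k,d-1)$. By induction it has at most $\binom dk2^d$ cells. The following is the adaptive form of their strategy, and we include its short proof.

\begin{lemma}\label{lem:nested}
For $k\ge1$ and $0\le t\le\binom dk$, the pointer can preserve at least $2^{1-k}t$ signs in $t$ rounds on $\mathcal B(k,d)$, without repeating a cell.
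\end{lemma}

\begin{proof}
We induct on $d$, the case $d=0$ being empty. Write $t=t'+t''$ with $t'\le\binom{d-1}{k-1}$ and $t''\le\binom{d-1}k$, and play $t'$ rounds in the middle part. This leaves at least $2^{1-k}t'$ signs of a single type, by induction if $k\ge2$ and because $t'\le1$ if $k=1$. Play the other $t''$ rounds in the right part if that type is plus, and in the left part otherwise. Those signs survive, and induction supplies $2^{1-k}t''$ more.
\end{proof}

For $k\le L^{1/5}$, the choice $d:=\lfloor L-k\log_2L\rfloor$ satisfies
\begin{equation}\label{eq:fit}
\binom dk2^d\le n,\qquad\binom dk=(1-o(1))t_k,
\end{equation}
since $k^2\log L=o(L)$.

\subsection{Nested search with backtracking}

\begin{lemma}\label{lem:backtrack}
Fix $\theta\in(0,1)$. If $k\to\infty$, $k\le L^{1/5}$ and $1\le t\le k^\theta t_k$, then $\opt(n,t)\ge(2^{-\theta}-o(1))2^{1-k}t$.
\end{lemma}

\begin{proof}
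Take $d$ as in \eqref{eq:fit}, fix $\theta'\in(\theta,1)$, and set
\[
j:=\lfloor\log_2k-2\log_2\log_2k\rfloor,\qquad\zeta:=\theta'(j+1)(\ln2)/k\le2^{-j}.
\]
Unfolding its definition, $\mathcal B(k,d)$ is a complete binary search tree with vertices of heights $d,\dots,1$. A vertex of height $i$ holds a copy of $\mathcal B(k-1,i-1)$. Call the vertex \emph{marked} if $j+1$ divides $i$.

\paragraph{The strategy.}
On the innermost boards $\mathcal B(1,\cdot)$, run the full binary search of Lemma~\ref{lem:nested}, which preserves all of its signs. At each of the other $k-1$ levels, start at the root. At each vertex, play recursively on its board, toss a fair coin, and move to the indicated child. Finish after the coin at height $1$.

There is one exception. Suppose the $j+1$ coins beginning at a marked vertex read $\mathrm{RL}^j$ or $\mathrm{LR}^j$. Then, with probability $2^j\zeta$, jump to the unvisited child of that marked vertex and continue from there. Each marked vertex allows at most one jump, which occurs with probability $\zeta$. No cell is repeated.

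A jump moves in the direction of the last $j$ coins, so it contradicts only the coin at the marked vertex. Condition on the play up to the placement of a sign. Whatever its type, the sign survives the rest of a given outer level with probability at least $1/2$ if its vertex there is unmarked, and at least $(1-\zeta)/2$ if it is marked. Different levels use independent coins.

\paragraph{Counting the requests.}
Index a request by the heights $d\ge i_1>\dots>i_k\ge1$ of its vertices, and put $i_0:=d+1$. Let $X$ be the number of multiples of $j+1$ among $i_1,\dots,i_{k-1}$, and let $Y:=(1+\zeta)^{k-1-X}$. Note that $1\le Y\le k$.

A marked height is visited once. An unmarked height is visited $1+\zeta$ times in expectation if its tree has a marked height above it, and once otherwise. The expected number of requests with a given index is therefore at most $Y$, with equality unless some gap $i_{r-1}-i_r$ is at most $j$. For a uniformly random index, such a gap has probability $O(k^2j/d)=o(1/k)$.

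Write $\mathbb E$ for the average over indices. The expected number of rounds is $\bar N=(1+o(1))\binom dk\mathbb EY$, and the expected number of surviving signs is at least
\[
2^{1-k}\binom dk\bigl(\mathbb E[Y(1-\zeta)^X]-o(1)\bigr).
\]
We have $\mathbb EX\le k/(j+1)$. Both $Y$ and $(1-\zeta)^X$ are decreasing convex functions of $X$. Chebyshev's association inequality and Jensen's inequality thus give
\[
\mathbb E[Y(1-\zeta)^X]\ge(2^{-\theta'}-o(1))\,\mathbb EY,\qquad\mathbb EY\ge k^{\theta'-o(1)}.
\]
So $t=o(\bar N)$, and against every labeler at least $(2^{-\theta'}-o(1))2^{1-k}\bar N$ signs survive in expectation.

Finally, consider the labeler that starts a fresh optimal strategy for $n$ cells and $t$ rounds after every $t$ requests, ignoring older signs. It leaves at most $(1+\bar N/t)\opt(n,t)$ signs in expectation. Compare the two bounds and let $\theta'\downarrow\theta$.
\end{proof}

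\section{Choice of parameters and the main theorems}\label{sec:final}

We will use the elementary bound
\begin{equation}\label{eq:entropy}
h(s)\ge qs+\frac{s(1-s)}{\ln2}\qquad\text{for }s=2^{-q}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Letting $k\to\infty$ in Theorem~\ref{thm:moment} gives $\sum Hx^q\le B_qe^\Gamma$. For large $q$, Lemma~\ref{lem:minimax} then yields
\begin{equation}\label{eq:upper}
\opt(n,t)\le3\,n^{(1+\varepsilon)2^{-q}/(q\ln2)}\,t^{1-1/q}\qquad\text{for all }n,t\ge1.
\end{equation}

Conversely, suppose that \eqref{eq:product} holds. Apply Lemma~\ref{lem:nested} with $s=2^{-q}$, $k=\lfloor sd\rfloor$, $t=\binom dk$ and $n=2^dt$. Taking logarithms and letting $d\to\infty$ gives $h(s)-s\le\alpha(1+h(s))+\beta h(s)$. By \eqref{eq:entropy},
\begin{equation}\label{eq:lower}
\alpha^*(\beta)\ge\frac{2^{-q}}{q\ln2}\cdot\frac{1-2^{-q}}{1+h(2^{-q})}.
\end{equation}
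The last factor is $1-O(q2^{-q})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $C:=1/c_0$ and $c:=1/(C+2)$. The lower bounds in items~1 and~2 follow from Lemma~\ref{lem:nested} and \eqref{eq:fit}. Item~3 is Lemma~\ref{lem:backtrack}. Its last assertion follows by taking $C<\theta<1$ and $t=\lfloor k^\theta t_k\rfloor$, and comparing with item~2 for $k+1$.

For the upper bounds, fix a large constant $R$ and choose $q$ so that $2^q=(Rk)^C$. Then $\varepsilon=1/(Rk)$ and $k2^q=o(L)$, so $k=o(\Gamma)$. Hence, for $0\le i\le k$,
\begin{equation}\label{eq:series}
2^{iq}\sum_{j\le i}\frac{\Gamma^j}{j!}\le(1+o(1))\,e^{1/R}t_i.
\end{equation}
We work in the tree supplied by Lemma~\ref{lem:minimax}.

\paragraph{Item 1.}
For large $R$ we have $(1+\varepsilon)^{k+1}/2\le1-1/q$. Together with Young's inequality, this shows that every node satisfies
\[
2^kx\le1-\frac1q+\frac{(2^kx)^q}q\,\mathbf 1\bigl\{x>((1+\varepsilon)/2)^{k+1}\bigr\}.
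\]
Multiply by $H$ and sum. Theorem~\ref{thm:moment} and \eqref{eq:series} give
\[
2^{k-1}\opt(n,t)\le\Bigl(1-\frac1q\Bigr)t+\frac{1+o(1)}q\,B_qe^{1/R}t_k.
\]
Thus $\opt(n,t)\ge2^{1-k}t$ forces $t\le(1+o(1))B_qe^{1/R}t_k$. As $R\to\infty$, the factor $B_qe^{1/R}$ tends to $1$ uniformly in $k$.

\paragraph{Item 2.}
Let $1\le i\le k$. The nodes with $x\le((1+\varepsilon)/2)^i$ contribute at most $e^{1/R}2^{-i}t$ to $\sum Hx$. All other nodes have $x\le2^{i(q-1)}x^q$. So Theorem~\ref{thm:moment} and \eqref{eq:series} give
\[
\opt(n,t)\le2^{1-i}\bigl(e^{1/R}t+O((Rk)^Ct_{i-1})\bigr).
\]
If $t/(k^Ct_{k-1})\to\infty$, take $i=k$. For the general upper bound, take $i=k-1$ and use $k^Ct_{k-2}=o(t_{k-1})$; when $k=1$, use $\opt(n,t)\le t$ instead. In each case, let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Put $s:=h^{-1}(a)\le a$ and $q:=\log_2(1/s)$. By \eqref{eq:upper} and \eqref{eq:entropy},
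\[
b(a)\le a-\frac aq+\frac{(1+\varepsilon)s}{q\ln2}
\le a-s+\frac{s(\varepsilon+s)}{q\ln2}=a-s+O(a^{1+c_0}).
\]
For the lower bound, take $d=\lfloor L/(1+a)\rfloor$ and $k=\lfloor sd\rfloor$. Then $\binom dk\le2^{ad}\le n^a$ and $\binom dk2^d\le n$. Lemma~\ref{lem:nested} gives $b(a)\ge(a-s)/(1+a)\ge a-s-a^2$.
\end{proof}

\begin{remark}
The bound \eqref{eq:lower} holds for all $\beta\in(0,1)$. Lemmas~\ref{lem:minimax} and~\ref{lem:crude} give $\alpha^*(\beta)\le\kappa_q/(q\ln2)$ for all $q\ge4$. At $\beta=0.9574603467$ we have $q\approx23.5075$, $2^{-q}\approx8.386\cdot10^{-8}$ and $\kappa_q\approx1.18\cdot10^{-3}$. The two bounds are then about $5.1\cdot10^{-9}$ and $7.2\cdot10^{-5}$. Thus the space exponent in \cite{df} can be divided by $100$ without changing the time exponent, but it cannot be divided by $2\cdot10^6$.
\end{remark}

\end{document}
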